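\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\hup}{\hat{\mathbf{h}}}
\newcommand{\hdn}{\check{\mathbf{h}}}

\begin{document}

\title{A One-Coordinate Convergence Proof for Bilateral Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilateral Sharpness-Aware Minimization (BSAM) corrects the stochastic gradient by the difference of two perturbed gradients, rescaled to equal length. Deng, Pang, Zhang and Huang proved that its average expected squared gradient norm is $O(T^{-1/2})$. Their proof estimates the correction on its own and then separates it from the stochastic gradient, through a chain of three norm inequalities. In this paper, we replace that chain by one observation: two vectors of equal length are mirror images, so in suitable axes they differ only in the sign of one coordinate. A scalar calculation then shows that the correction raises the squared norm of the update by at most a constant, and the usual argument for stochastic gradient descent finishes the proof. Under the original assumptions, we obtain the original theorem with the variance term halved and the threshold $4\tau^2/a^2$ on the iteration budget lowered to $\tau^2/a^2$, where $\tau$ and $a$ are the smoothness and alignment constants.
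\end{abstract}

\section{Introduction}\label{sec:intro}

Sharpness-Aware Minimization (SAM)~\cite{foret} trains a neural network with gradients taken at adversarially perturbed weights, in order to reach flat regions of the loss. Deng et al.~\cite{deng} introduced Bilateral SAM (BSAM), which perturbs the weights both uphill and downhill. BSAM rescales the downhill gradient to the length of the uphill gradient and adds their difference to the ordinary mini-batch gradient. The main theorem of~\cite{deng} states that, when the update is aligned with the full gradient, BSAM has the same $O(T^{-1/2})$ stationarity rate as Stochastic Gradient Descent (SGD).

The only part of this theorem that is specific to BSAM is the control of the length of the update, since the rescaling factor is random and can be arbitrarily large. The proof in~\cite{deng}, which is the only one we know, decomposes the correction and applies the triangle inequality, the reverse triangle inequality and Young's inequality in turn. However, this route discards the direction of the correction, and it loses a factor of two as a result.

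In this paper, we take that direction as a coordinate axis. The update and the mini-batch gradient then agree in all other coordinates. In the remaining one, the uphill gradient and the rescaled downhill gradient have entries $y$ and $-y$, and the required bound is read off from the identity $(x+2y)^2-x^2=4y(x+y)$.

We make two contributions:
\begin{itemize}
\item We give a shorter, self-contained proof of \cite[Theorem~1]{deng}. It consists of a calculation in one coordinate (Appendix~\ref{app:lemma}) and the standard SGD summation (Appendix~\ref{app:theorem}).
\item The same proof gives more. Its bound on the update has an optimal constant, and the resulting theorem has a smaller variance term and covers smaller iteration budgets.
\end{itemize}

\section{Related Works}\label{sec:related}

\subsection{Background of BSAM}\label{sec:background}

We keep the setting and notation of~\cite{deng}, and $\|\cdot\|$ is the Euclidean norm. The objective $L$ is the mean loss on a finite training set, and $\bg_t=\nabla L(\bw_t)$. Step $t$ uses a fresh mini-batch $\bB_t$, consisting of a fixed number of independent uniform samples. Given radii $\rho_t^{max},\rho_t^{min}\ge0$, BSAM evaluates three gradients of the mini-batch loss:
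\begin{equation}\label{equ:gradients}
\begin{aligned}
\bh_t&=\nabla L_{\bB_t}(\bw_t),\\
\hup_t&=\nabla L_{\bB_t}\bigl(\bw_t+\rho_t^{max}\,\bh_t/\|\bh_t\|\bigr),\\
\hdn_t&=\nabla L_{\bB_t}\bigl(\bw_t-\rho_t^{min}\,\bh_t/\|\bh_t\|\bigr).
\end{aligned}
\end{equation}
With learning rate $\eta$, it then sets
\begin{equation}\label{equ:update}
\begin{aligned}
\varsigma_t&=\|\hup_t\|/\|\hdn_t\|,&\bc_t&=\hup_t-\varsigma_t\hdn_t,\\
\bd_t&=\bh_t+\bc_t,&\bw_{t+1}&=\bw_t-\eta\bd_t.
\end{aligned}
\end{equation}
As in~\cite{deng}, the denominators $\|\bh_t\|$ and $\|\hdn_t\|$ are taken to be nonzero almost surely. The symbol $\E_t$ denotes expectation conditional on everything before the draw of $\bB_t$.

Suppose that Assumptions~\ref{as:smooth}--\ref{as:radii} of Section~\ref{sec:convergence} hold, $\bw_0$ is deterministic and $L$ is bounded below. For $T\ge\max\{1,4\tau^2/a^2\}$ and $\eta=1/\sqrt T$, Deng et al.~\cite[Theorem~1]{deng} proved that
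\begin{equation}\label{equ:original}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\|\bg_t\|^2
&\le\frac{2\bigl(L(\bw_0)-\E[L(\bw_T)]\bigr)}{a\sqrt T}\\
&\quad+\frac{\tau(2\sigma^2+8\tau^2R^2)}{a\sqrt T}.
\end{aligned}
\end{equation}

\subsection{Analyses of SAM and Biased SGD}

Two lines of work bear on this result.

The first concerns SAM and its variants. Si and Yun~\cite{si} showed that, on smooth non-convex losses, SAM with a constant radius $\rho$ can leave a squared gradient norm of order $\rho^2$. Khanh et al.~\cite{khanh} analyzed several variants as inexact gradient methods. Tan et al.~\cite{tan} proposed Stable SAM, which also matches norms: it rescales the uphill gradient to the length of the unperturbed one. In that method the length of the update is known by construction, whereas in BSAM it has to be estimated.

The second concerns general stochastic directions. Ghadimi and Lan~\cite{ghadimi} established the $O(T^{-1/2})$ rate of non-convex SGD by summing the descent inequality. Bottou et al.~\cite{bottou} carried out this argument for biased directions under an alignment condition and moment bounds. Demidovich et al.~\cite{demidovich} unified many such conditions in their Biased ABC assumption. These analyses take a second-moment bound as a hypothesis. We borrow their summation argument, which we write out in full, and prove the bound that BSAM needs.

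\section{Method}\label{sec:method}

\subsection{The Length of the Update}

The estimate involves only three vectors, with no loss function and no randomness.

\begin{lemma}[One-coordinate bound]\label{lem:one}
Let $\bh,\hup,\hdn\in\mathbb{R}^n$ with $\hdn\ne\mathbf 0$, and suppose that $\bh$ and $\hup$ both lie within distance $K$ of $\hdn$. Put $\varsigma=\|\hup\|/\|\hdn\|$ and $\bc=\hup-\varsigma\hdn$. Then
\begin{equation}\label{equ:one}
\|\bh+\bc\|^2\le\|\bh\|^2+8K^2.
\end{equation}
\end{lemma}

Appendix~\ref{app:lemma} contains the proof. It starts from the classical fact behind Householder reflections~\cite{householder}: two distinct vectors of equal length are mirror images in the hyperplane orthogonal to their difference. Here $\hdn$ lies behind the mirror, so neither $\bh$ nor $\hup$ can be more than $K$ in front of it.

\textbf{The constant is optimal:} On the real line, take $\bh=\hup=x$ and $\hdn=x-K$ with $0<x<K$. Then $\bc=2x$, and $\|\bh+\bc\|^2-\|\bh\|^2=8x^2$ tends to $8K^2$ as $x\to K$. For $K=\tau R$, these are the BSAM gradients of the loss $\tau w^2/2$ at $w=x/\tau$, with $\rho^{max}=0$ and $\rho^{min}=R$.

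\subsection{Convergence Analysis}\label{sec:convergence}

The following are the four hypotheses of~\cite{deng}. The constants $\tau,a>0$ and $\sigma,R\ge0$ depend on neither $t$ nor $T$, and relations between random quantities hold almost surely.

\begin{assumption}[Smoothness]\label{as:smooth}
The map $\nabla L$ is $\tau$-Lipschitz, and so is $\nabla L_{\bB}$ for each mini-batch $\bB$.
\end{assumption}

\begin{assumption}[Unbiasedness and bounded variance]\label{as:variance}
At each step, $\E_t[\bh_t]=\bg_t$ and $\E_t\|\bh_t-\bg_t\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Update alignment]\label{as:align}
At each step, $\E_t[\bg_t^\top\bd_t]\ge a\|\bg_t\|^2$.
\end{assumption}

\begin{assumption}[Bounded perturbation radii]\label{as:radii}
At each step, $\rho_t^{max}+\rho_t^{min}\le R$.
\end{assumption}

Integrating $(\nabla L(\bw+s\bu)-\nabla L(\bw))^\top\bu\le\tau s\|\bu\|^2$ over $s\in[0,1]$ gives the usual descent inequality
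\begin{equation}\label{equ:descent}
L(\bw+\bu)-L(\bw)\le\nabla L(\bw)^\top\bu+\frac{\tau}{2}\|\bu\|^2.
\end{equation}
All expectations below are finite. Indeed, there are finitely many mini-batches and $\|\bd_t\|\le\|\bh_t\|+2\|\hup_t\|$, so from a fixed $\bw_0$ each iterate is bounded, by induction.

\begin{theorem}[First-order convergence of BSAM]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:radii} hold. Run Eq.~\eqref{equ:update} from a deterministic $\bw_0$ for $T\ge\max\{1,\tau^2/a^2\}$ steps, with $\eta=1/\sqrt T$. Then
\begin{equation}\label{equ:main}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\|\bg_t\|^2
&\le\frac{2\bigl(L(\bw_0)-\E[L(\bw_T)]\bigr)}{a\sqrt T}\\
&\quad+\frac{\tau(\sigma^2+8\tau^2R^2)}{a\sqrt T}.
\end{aligned}
\end{equation}
In particular, Eq.~\eqref{equ:original} holds for every $T\ge\max\{1,4\tau^2/a^2\}$, and the left-hand side is $O(T^{-1/2})$ if $L\ge L_{\inf}>-\infty$.
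\end{theorem}

We prove the theorem in Appendix~\ref{app:theorem}, by inserting Lemma~\ref{lem:one} with $K=\tau R$ into Eq.~\eqref{equ:descent}.

\textbf{Remark:} For $R=0$ and $a=1$, Eq.~\eqref{equ:main} is the standard bound for SGD, with the standard condition $\eta\le1/\tau$. The proof also shows that Eq.~\eqref{equ:original} does not need unbiased sampling. If only the second half of Assumption~\ref{as:variance} is kept, then $\E_t\|\bh_t\|^2\le2\|\bg_t\|^2+2\sigma^2$. With this in Eq.~\eqref{equ:moment}, the last line of Eq.~\eqref{equ:step} holds with $2\sigma^2$ in place of $\sigma^2$ whenever $\tau\eta\le a/2$. Summing gives exactly Eq.~\eqref{equ:original}, on its original range of $T$.

\section{Comparison with the Original Proof}\label{sec:comparison}

Both proofs bound the update separately for each mini-batch and place no bound on $\varsigma_t$. This plan is due to Deng et al.~\cite{deng}, and their execution of it is already elementary. Both proofs also end with the same summation. They differ in the step that is specific to BSAM.

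For that step, \cite{deng} writes $\bc_t=(\hup_t-\hdn_t)+(1-\varsigma_t)\hdn_t$. The triangle and reverse triangle inequalities then give $\|\bc_t\|\le2\|\hup_t-\hdn_t\|$, which is a form of the Massera--Sch\"affer inequality~\cite{massera}. Smoothness turns this into $\|\bc_t\|\le2\tau R$. Finally, Young's inequality $\|\bu+\bv\|^2\le2\|\bu\|^2+2\|\bv\|^2$ yields
\begin{equation}\label{equ:old}
\|\bd_t\|^2\le2\|\bh_t\|^2+8\tau^2R^2.
\end{equation}

The proof of Lemma~\ref{lem:one} uses neither the decomposition nor any of these three inequalities. It computes $\|\bd_t\|^2-\|\bh_t\|^2$ exactly, in terms of two real numbers, and notes that each is at most $\tau R$. It is also not a rearrangement of the earlier estimate. The bound $\|\bc_t\|\le2\tau R$ alone would allow this difference to be $4\tau R\|\bh_t\|+4\tau^2R^2$, which grows with the gradient. The sign of one coordinate excludes this and removes the factor $2$ from Eq.~\eqref{equ:old}. Both improvements in Theorem~\ref{thm:main} come from that factor.

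\section{Conclusions}

We have reproved the convergence theorem for BSAM, with better constants, by working in the single coordinate that the bilateral correction changes. There the norm matching is a change of sign, and it adds at most $8\tau^2R^2$ to the squared length of an SGD direction. Like the original result, Theorem~\ref{thm:main} assumes alignment and concerns first-order stationarity at a fixed learning rate. A natural next question is which losses and radius schedules guarantee alignment.

\appendices

\section{Proof of Lemma~\ref{lem:one}}\label{app:lemma}

\begin{proof}
We may assume $\bc\ne\mathbf 0$. Choose orthonormal coordinates in which $\bc=(2y,0,\ldots,0)$ with $y>0$. The vectors $\hup$ and $\varsigma\hdn$ have equal length and differ only in the first coordinate, so their first coordinates are $y$ and $-y$. As $\varsigma\ge0$, the first coordinate of $\hdn$ is negative. Every vector within distance $K$ of $\hdn$ therefore has first coordinate at most $K$. Thus $y\le K$, the first coordinate $x$ of $\bh$ satisfies $x\le K$, and
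\begin{align*}
\|\bh+\bc\|^2-\|\bh\|^2&=(x+2y)^2-x^2\\
&=4y(x+y)\le8Ky\le8K^2.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
The three points in Eq.~\eqref{equ:gradients} are within distance $R$ of one another, so by Assumption~\ref{as:smooth}, Lemma~\ref{lem:one} applies with $K=\tau R$. Together with Assumption~\ref{as:variance}, it gives
\begin{equation}\label{equ:moment}
\begin{aligned}
\E_t\|\bd_t\|^2&\le\E_t\|\bh_t\|^2+8\tau^2R^2\\
&\le\|\bg_t\|^2+\sigma^2+8\tau^2R^2.
\end{aligned}
\end{equation}
The condition on $T$ gives $\tau\eta\le a$. Hence, by Eq.~\eqref{equ:descent}, Assumption~\ref{as:align} and Eq.~\eqref{equ:moment},
\begin{equation}\label{equ:step}
\begin{aligned}
&\E_t[L(\bw_{t+1})]-L(\bw_t)\\
&\quad\le-a\eta\|\bg_t\|^2+\frac{\tau\eta^2}{2}\E_t\|\bd_t\|^2\\
&\quad\le-\frac{a\eta}{2}\|\bg_t\|^2+\frac{\tau\eta^2}{2}(\sigma^2+8\tau^2R^2).
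\end{aligned}
\end{equation}
Take expectations, add these inequalities for $0\le t<T$, and multiply by $2/(a\sqrt T)$. Since $\eta=1/\sqrt T$, the result is Eq.~\eqref{equ:main}. The last two claims follow from $\sigma^2\le2\sigma^2$ and $\E[L(\bw_T)]\ge L_{\inf}$.
\end{proof}

\end{document}
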